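# Beyond Asymptotics: Monotonicity in the Number of Servers for the Power-of-$d$-Choices Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Error estimates for mean-field models describe a system as its size $N$ grows without bound. This paper asks what happens between $N$ and $N+1$. We study the supermarket model with Poisson arrivals, identical exponential servers and a fixed load per server, under power-of-$d$-choices with $d\ge2$ or join-the-shortest-queue. Every added server strictly lowers the loss probability when buffers are finite, and the mean response time when buffers are infinite and the system is stable. For power-of-two-choices with replacement and unit-rate servers, the excess of either quantity over its mean-field value equals a mean-square error with explicit weights. That error therefore decreases strictly at every $N$. The weights matter: with finite buffers, the Euclidean mean-square error can be larger for many servers than for one. We also prove that merging clusters is strictly beneficial, even when their loads differ.

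## 1 Introduction

The stationary distribution of a many-server load balancing system is rarely available, so it is usually replaced by the equilibrium $s^*$ of a mean-field model [20, 27]. Much is known about the resulting error when the number of servers $N$ is large.

For power-of-two-choices (Po2) with load $\lambda=1-\gamma N^{-\alpha}$, $0<\alpha<1/18$, and buffer size $b=O(\log N)$, Hairi, Liu and Ying [8] computed the dominant term of $\mathbb E\|S-s^*\|^2$ from the Jacobian of the mean-field model. Here $S$ is the stationary vector of tail fractions. Their aim was a number that can be used for a system of a given size. Their theorem concerns large $N$, however, and their evidence for ten or a hundred servers comes from simulation.

This raises a basic question. With the load and the buffer size held fixed, does the mean-field model become more accurate each time a server is added? If so, the error of a small system is a guarantee for all larger ones. An asymptotic expansion cannot decide this at small sizes. The usual sample-path couplings do not apply either, because they compare systems with the same number of servers.

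Our results are as follows. All of them assume Poisson arrivals and identical exponential servers.

- **Monotonicity.** Under power-of-$d$-choices ($d\ge2$, with or without replacement) and join-the-shortest-queue, the loss probability is strictly decreasing in $N$ for every finite buffer size and every load. With infinite buffers, the mean queue length is strictly decreasing in $N$ at every stable load, and the queue length decreases in the increasing convex order.
- **Mean-square error.** For the Po2 model of [8], the answer to the question depends on the norm. It is yes, for all $N$, in a diagonal norm read off from the Jacobian. It is no in the Euclidean norm, as an example with finite buffers in very heavy traffic shows.
- **Pooling.** Merging clusters of arbitrary sizes and loads strictly reduces the total loss rate. With infinite buffers and stable clusters, it strictly reduces the mean total number of jobs.
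- **Methodology.** We apply Stein's method with the $N$-server system in the role of the approximating model for the $(N+1)$-server system. After deleting a random server, the generator difference is a sum of nonnegative terms. No derivative bounds are needed.

## 2 Related Work

We group earlier work by subject and by method.

**The supermarket model.** The mean-field limit is due to [20, 27]. At fixed load, errors of order $1/N$ were obtained in [4, 17, 29]. Expansion coefficients were computed in [5, 6], and recently for heterogeneous models in [31]. Heavy traffic is treated in [8, 30], and the critical load $1-1/N$ in [14]. A sufficiently precise expansion can give monotonicity for all large $N$. To our knowledge, monotonicity at every $N$ has not been proved before.

Exact comparisons between sizes are classical for systems with a central queue. Smith and Whitt [25] proved that pooling helps in the Erlang loss and delay models; see also [3]. Convexity of the mean $M/M/N$ queue length in the load is proved in [7, 16].

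For parallel queues, majorization couplings give monotonicity in $d$ [1, 26]. For sampling with replacement, they also compare a merged system with separate clusters of equal load, and hence compare $N$ with its multiples. For join-the-shortest-queue, the weak pooling inequality follows from the optimality of that policy [11, 28]. These arguments do not compare consecutive sizes in general.

**Methodology.** Comparing Markov processes through an invariant class of test functions is standard [18, 21]. So is propagating properties of value functions one event at a time [15]. Hajek [9] used supermodularity and related inequalities for two queues. Preservation of monotonicity and Schur-convexity underlies the optimality of shortest-queue routing [11, 13, 19, 28], and directional convexity comes from [24]. Braverman [2] developed Stein's method with the Poisson equation of the prelimit chain. Our main new step is Lemma 3, which shows that these properties together determine the sign of the generator difference between two system sizes.

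The identity in Theorem 2 is an exact form, for a quadratic drift, of the relation between bias and covariance in [6]. The appendix uses exponential drift arguments in the manner of [10, 23].

## 3 System Model

There are $N$ servers, each holding at most $b\in\{1,2,\dots\}\cup\{\infty\}$ jobs. Jobs arrive as a Poisson process of rate $\lambda N$, where $\lambda>0$. A server with $k$ jobs completes one at rate $\mu(k)$. We assume that $\mu$ is nondecreasing, concave and bounded, with $\mu(0)=0$ and $\mu(1)=1$, and we put $\bar\mu=\sup_k\mu(k)$.

The case $\mu(k)=\min(k,1)$ is called *unit-rate servers*. The choice $\mu(k)=\min(k,m)$ gives stations with $m$ processors. If $b=\infty$, we assume $\lambda<\bar\mu$.

Rank the servers from longest to shortest, breaking ties uniformly at random. An arriving job is sent to one of the $r$ longest with probability $F_N(r)$, and it is lost if its server is full. We consider three policies, with $d\ge2$ fixed.

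- **Power-of-$d$-choices with replacement:** $F_N(r)=(r/N)^d$.
- **Power-of-$d$-choices without replacement:** $F_N(r)=\binom rd/\binom Nd$. Under this policy, all system sizes are assumed to be at least $d$.
- **Join-the-shortest-queue (JSQ):** $F_N(r)=\mathbf 1\{r=N\}$.

Write $p_r=F_N(r)-F_N(r-1)$ and
$$\bar F_N(r)=\frac{r}{N+1}F_N(r-1)+\frac{N+1-r}{N+1}F_N(r).$$
The comparison results use only two properties of the policy.

**(P1)** $p_1\le\dots\le p_N$, and $p_{N-1}<p_N$ if $N\ge2$.

**(P2)** $F_{N+1}(r)\le\bar F_N(r)$ for $1\le r\le N$, with strict inequality if $N=1$.

Both are immediate for JSQ. With replacement, they follow from strict convexity of $u\mapsto u^d$. Without replacement, $p_r=\binom{r-1}{d-1}/\binom Nd$ gives (P1), and $r\binom{r-1}d=(r-d)\binom rd$ gives equality in (P2).

The queue lengths $Q^N(t)$ form an irreducible Markov chain on $\mathcal X_N=\{x\in\mathbb Z_+^N:\max_i x_i\le b\}$, with generator $G_N$. The chain is positive recurrent (see the proof of Lemma 4), and $Q^N$ denotes a stationary vector. Let $\beta_N(x)=F_N(\#\{i:x_i=b\})$. The mean queue length and the loss probability are
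$$q_N=\mathbb E\,Q^N_1,\qquad \ell_N=\mathbb E\,\beta_N(Q^N).$$
We define the *cost per server* by
$$c_N=c_N(\lambda)=\begin{cases}\lambda\ell_N,&b<\infty,\\ q_N,&b=\infty.\end{cases}$$
Let $S_k^N$ be the stationary fraction of servers with at least $k$ jobs.

The *Po2 model* is the case of unit-rate servers and $d=2$ with replacement. Its mean-field model is
$$\dot s_k=\lambda(s_{k-1}^2-s_k^2)-(s_k-s_{k+1}),\qquad s_0=1,\quad s_{b+1}=0.$$
Summing over the levels above $k$, the equilibrium satisfies
$$s^*_{k+1}=\lambda\big((s_k^*)^2-\ell^*\big),\qquad 0\le k\le b,\tag{1}$$
where $\ell^*=(s_b^*)^2$ if $b<\infty$ and $\ell^*=0$ otherwise.

For $b=\infty$, this gives $s_k^*=\lambda^{2^k-1}$. For $b<\infty$, solving (1) backwards makes $s_0^*$ a continuous function of $s_b^*$ that increases strictly from $0$ to $\infty$. Hence there is exactly one nonnegative solution with $s_0^*=1$. We put $q^*=\sum_{k\ge1}s_k^*$.

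## 4 Main Results and Methodology

Whenever two sizes are compared, the policy, $\mu$ and $b$ are the same in both systems. So is $\lambda$, except in Theorem 4.

**Theorem 1 (Monotonicity in the System Size).** *Under each of the three policies, the following hold for every $N$.*

*(a) If $b<\infty$, then $\ell_{N+1}<\ell_N$.*

*(b) If $b=\infty$ and $\lambda<\bar\mu$, then $q_{N+1}<q_N$. Moreover, $\mathbb E\psi(Q_1^{N+1})\le\mathbb E\psi(Q_1^N)$ for every nondecreasing convex $\psi$.*

By Little's law, the mean response time $q_N/\lambda$ in part (b) is also strictly decreasing.

We next turn to the mean-square error of the Po2 model. For $0\le k\le j$, put
$$\rho_{k,j}=\prod_{i=k+1}^{j}2\lambda s_i^*,\qquad \rho_{k,k}=1.$$
The factors are $-1-J_{ii}(s^*)$, where $J$ is the Jacobian of the mean-field model. Define $\|u\|_w^2=\sum_{k=1}^b w_ku_k^2$, where
$$w_k=\frac{\rho_{k,b}}{\sum_{i=0}^b\rho_{i,b}}\quad(b<\infty),\qquad\quad w_k=\sum_{j\ge k}\rho_{k,j}\quad(b=\infty).$$
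These weights are positive, finite and independent of $N$.

**Theorem 2 (Monotone Mean-Square Error).** *In the Po2 model, for every $N\ge1$,*
$$\mathbb E\|S^N-s^*\|_w^2=\begin{cases}\ell_N-\ell^*,&b<\infty,\\ (q_N-q^*)/\lambda,&b=\infty,\ \lambda<1.\end{cases}\tag{2}$$
*In particular, $\mathbb E\|S^N-s^*\|_w^2$ is strictly decreasing in $N$.*

**Remark 1 (Bounds from a Smaller System).** If $b=\infty$, then $w_k\ge1$, and so
$$\mathbb E\|S^N-s^*\|^2\le\frac{q_n-q^*}{\lambda}\qquad\text{for all }N\ge n.$$
If $b<\infty$, the corresponding bound is $(\ell_n-\ell^*)/\min_kw_k$. These bounds do not decay with $N$, but they hold without any assumption that $n$ is large.

**Theorem 3 (The Euclidean Error Is Not Monotone).** *Let $n$ be sufficiently large, and consider the Po2 model with $\lambda=1-n^{-2}$ and $b=\lceil16\log_2n\rceil$. With these same parameters in both systems,*
$$\mathbb E\|S^n-s^*\|^2\ \ge\ \mathbb E\|S^1-s^*\|^2+\tfrac15\log_2n.$$

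The load in this example is much heavier than those covered by [8], so the two results are consistent.

**Theorem 4 (Convexity and Pooling).** *Under each of the three policies, $c_N(\lambda)$ is convex in $\lambda$. Consider $m\ge2$ clusters with sizes $N_j$ and loads $\lambda_j$, where $\lambda_j<\bar\mu$ if $b=\infty$. If $N=\sum_jN_j$ and $N\lambda=\sum_jN_j\lambda_j$, then*
$$Nc_N(\lambda)<\sum_{j=1}^mN_jc_{N_j}(\lambda_j).$$

The method rests on one class of test functions. Fix a penalty $\kappa\ge0$ for a lost job; it plays no role if $b=\infty$. For $h:\mathcal X_N\to\mathbb R$, the *marginal cost* at server $i$ is
$$\Delta_ih(x)=\begin{cases}h(x+e_i)-h(x),&x_i<b,\\ \kappa,&x_i=b.\end{cases}$$
Let $\mathcal H_N$ be the set of symmetric functions $h$ such that

**(H1)** $\Delta_ih(x)\ge0$;

**(H2)** $\Delta_ih(x)\le\Delta_ih(y)$ whenever $x\le y$ coordinatewise;

**(H3)** $\Delta_ih(x)\le\Delta_jh(x)$ whenever $x_i\le x_j$.

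Thus $h$ is nondecreasing, directionally convex and Schur-convex. If $b<\infty$, (H2) also forces $\Delta_ih\le\kappa$. The set $\mathcal H_N$ is convex, contains $0$, and is closed under pointwise limits and addition of constants. If $b=\infty$, it is a cone.

**Theorem 5 (Comparison at All Times).** *Suppose that $Q^{N+1}(0)$ is exchangeable and that its first $N$ coordinates have the law of $Q^N(0)$. Let $Y_N(t)$ count the jobs lost by the $N$-server system in $[0,t]$. Under each of the three policies, for all $h\in\mathcal H_N$ and $t\ge0$,*
$$\mathbb E\,h\big(Q_1^{N+1}(t),\dots,Q_N^{N+1}(t)\big)+\frac{\kappa N}{N+1}\,\mathbb EY_{N+1}(t)\ \le\ \mathbb E\,h\big(Q^N(t)\big)+\kappa\,\mathbb EY_N(t).$$

The analysis has two parts.

1. We show that arrivals and services preserve $\mathcal H_N$. For arrivals, the reason is that the policy assigns the probabilities $p_r$ to the servers in the cheapest possible way.
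2. We compare routing a job and then deleting a random server with doing these in the opposite order. For $h\in\mathcal H_N$, routing first is never more costly.

## 5 A Numerical Example

Take unit-rate servers, $d=2$, $b=1$ and $\lambda=2/3$. Then $s_1^*=1/2$, $\ell^*=1/4$ and $w_1=3/5$. The number of busy servers is a birth–death chain, so the values below can be computed exactly.

| $N$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\ell_N$, with replacement | $2/5$ | $1/3$ | $406/1321$ | $313/1066$ |
| $\ell_N-\ell^*$, with replacement | 0.1500 | 0.0833 | 0.0573 | 0.0436 |
| $\mathbb E(S_1^N-s_1^*)^2$, with replacement | 0.2500 | 0.1389 | 0.0956 | 0.0727 |
| $\ell_N$, without replacement | – | $8/29$ | $14/53$ | $2032/7825$ |

The first and last rows decrease, as in Theorem 1. The second row is $3/5$ of the third, as in Theorem 2.

## 6 Proofs

Section 6.1 proves that $\mathcal H_N$ is invariant. Section 6.2 computes the generator difference and deduces Theorem 5. Section 6.3 solves Stein's equation within $\mathcal H_N$, which leads to Theorems 1, 2 and 4. Theorem 3 is independent of these arguments and is proved in the appendix.

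We write $|x|=\sum_ix_i$, and $x^\downarrow$ for the nonincreasing rearrangement of $x$.

### 6.1 The Invariant Class

Let $\zeta$ be uniform on $[0,\bar\mu]$, and put $\tau_kx=x-e_k\mathbf 1\{\zeta<\mu(x_k)\}$. For symmetric $h$, define the arrival and service operators
$$Th(x)=h(x)+\sum_{r=1}^Np_r\Delta_rh(x^\downarrow),\qquad Rh(x)=\frac1{N+1}\Big(h(x)+\sum_{k=1}^N\mathbb E\,h(\tau_kx)\Big).$$
The generator with the loss penalty included is
$$\hat G_Nh:=G_Nh+\kappa\lambda N\beta_N=\lambda N(Th-h)+(N+1)\bar\mu\,(Rh-h).\tag{3}$$

**Lemma 1 (Arrivals).** *If $h\in\mathcal H_N$, then $Th\in\mathcal H_N$.*

*Proof.* Symmetry is clear. Suppose first that $b=\infty$.

Say that a permutation $\sigma$ *sorts* $x$ if $x_k>x_l$ implies $\sigma(k)<\sigma(l)$. Put
$$T_\sigma h(x)=\sum_kp_{\sigma(k)}h(x+e_k).$$
By (P1), (H3) and the rearrangement inequality,
$$Th(x)\le T_\sigma h(x),\quad\text{with equality if $\sigma$ sorts $x$.}\tag{4}$$
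Let $A$ be a set of servers. Since queue lengths are integers, a permutation that sorts $x$ and ranks the members of $A$ first within each tie also sorts $x+\sum_{i\in A}e_i$.

*Property (H1).* Choosing such a $\sigma$ for $A=\{i\}$ gives
$$\Delta_iTh(x)=\sum_kp_{\sigma(k)}\Delta_ih(x+e_k)\ge0.\tag{5}$$

*Property (H3).* The case $x_i=x_j$ follows from symmetry. If $x_i<x_j$, then $i$ and $j$ lie in different ties, so a single $\sigma$ gives (5) for both. For every $k$ we have $(x+e_k)_i\le(x+e_k)_j$. Hence (H3) for $h$ compares the two sums term by term.

*Property (H2).* It suffices to prove that, for all $i$ and $j$,
$$Th(x)+Th(x+e_i+e_j)\ge Th(x+e_i)+Th(x+e_j).\tag{6}$$
Suppose that some $\sigma$ sorts both $x$ and $x+e_i+e_j$. The function $T_\sigma h$ is an average of translates of $h$, so it satisfies (H2). By (4),
$$\begin{aligned}Th(x)+Th(x+e_i+e_j)&=T_\sigma h(x)+T_\sigma h(x+e_i+e_j)\\&\ge T_\sigma h(x+e_i)+T_\sigma h(x+e_j)\\&\ge Th(x+e_i)+Th(x+e_j).\end{aligned}$$
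Such a $\sigma$ exists if $i\ne j$: take $A=\{i,j\}$. It also exists if $i=j$ and no server has length $x_i+1$: take $A=\{i\}$.

In the remaining case, $i=j$ and $x_l=x_i+1$ for some $l$. Using symmetry, then (6) for the pair $(i,l)$, and then (H3) for $Th$, we obtain
$$\Delta_iTh(x+e_i)=\Delta_lTh(x+e_i)\ge\Delta_lTh(x)\ge\Delta_iTh(x).$$
This proves (6).

Now let $b<\infty$. Extend $h$ to $\mathbb Z_+^N$ by
$$\tilde h(x)=h(x\wedge b)+\kappa\sum_i(x_i-b)^+.$$
Then $\tilde h(x+e_i)-\tilde h(x)=\Delta_ih(x\wedge b)$. So $\tilde h$ satisfies (H1)–(H3) with infinite buffers, and its increments are at most $\kappa$. By the first part and (5), the same is true of $T\tilde h$.

The restriction of $T\tilde h$ to $\mathcal X_N$ is $Th$. Setting the marginal cost at full servers equal to the upper bound $\kappa$ preserves (H1)–(H3). ∎

**Lemma 2 (Services).** *If $h\in\mathcal H_N$, then $Rh\in\mathcal H_N$.*

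*Proof.* Let $\nu(k)=\mu(k+1)-\mu(k)$. For $x_i<b$, direct subtraction gives
$$(N+1)\Delta_iRh(x)=\Big(1-\frac{\nu(x_i)}{\bar\mu}\Big)\Delta_ih(x)+\sum_{k=1}^N\mathbb E\,(\Delta_ih)(\tau_kx).$$
The factor $1-\nu(\cdot)/\bar\mu$ lies in $[0,1]$, and it is nondecreasing because $\mu$ is concave. For each value of $\zeta$, the map $\tau_k$ preserves the coordinatewise order, and $x_i<x_j$ implies $(\tau_kx)_i\le(\tau_kx)_j$.

These facts and symmetry give (H1)–(H3) at servers that are not full. If $b<\infty$, the formula also shows that $\Delta_iRh\le\kappa$, which covers the comparisons involving a full server. ∎

Put $\Lambda=(N+2)(\lambda+\bar\mu)$ and $U_Nh=h+\hat G_Nh/\Lambda$. By (3), $U_Nh$ is a convex combination of $h$, $Th$ and $Rh$. Therefore
$$U_N\mathcal H_N\subseteq\mathcal H_N.\tag{7}$$

### 6.2 The Generator Difference

For $y\in\mathcal X_{N+1}$, let $y^{-j}$ be $y$ with coordinate $j$ deleted, and define
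$$\Pi h(y)=\frac1{N+1}\sum_{j=1}^{N+1}h(y^{-j}).$$
In the $(N+1)$-server system we use the penalty $\kappa N/(N+1)$. The generator difference is
$$\Gamma h=\Pi\hat G_Nh-\hat G_{N+1}\Pi h.$$
It is symmetric, so we may assume $y_1\ge\dots\ge y_{N+1}$.

For $j\ne i$, let $D_{ij}$ be the marginal cost of $h$, in state $y^{-j}$, at the server whose index in $y$ is $i$. Put $D_i=\sum_{j\ne i}D_{ij}$.

**Lemma 3 (Sign of the Generator Difference).** *For symmetric $h$,*
$$\frac{\Gamma h(y)}{\lambda}=\frac1{N+1}\sum_{1\le j<i<k\le N+1}(p_i-p_{i-1})(D_{ik}-D_{ij})+\sum_{r=1}^N\big(\bar F_N(r)-F_{N+1}(r)\big)(D_r-D_{r+1}).\tag{8}$$
*If $h\in\mathcal H_N$, every term on the right is nonnegative.*

*Proof.* Services act on each coordinate separately, so they commute with $\Pi$ and cancel in $\Gamma h$.

Our choice of penalties gives $\Delta_i\Pi h(y)=D_i/(N+1)$, including when $y_i=b$. In $y^{-j}$, server $i$ has rank $i-1$ if $j<i$ and rank $i$ if $j>i$. Let $p_i'=F_{N+1}(i)-F_{N+1}(i-1)$, and set $p_0=p_{N+1}=0$. Then
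$$\frac{N+1}{\lambda}\Gamma h(y)=\sum_{i=1}^{N+1}\Big[Np_{i-1}\sum_{j<i}D_{ij}+Np_i\sum_{k>i}D_{ik}-(N+1)p_i'D_i\Big].$$
Put $a_i=(i-1)p_{i-1}+(N+1-i)p_i$. For each fixed $i$, comparing coefficients shows that
$$Np_{i-1}\sum_{j<i}D_{ij}+Np_i\sum_{k>i}D_{ik}=a_iD_i+(p_i-p_{i-1})\sum_{j<i}\sum_{k>i}(D_{ik}-D_{ij}).$$
The last terms give the first sum in (8).

Next, $\sum_{i\le r}a_i=(N+1)\bar F_N(r)$ for $r\le N$, and $\sum_{i\le N+1}a_i=N+1$. Summing $\sum_i(a_i-(N+1)p_i')D_i$ by parts gives the second sum in (8).

Now let $h\in\mathcal H_N$. The coefficients in (8) are nonnegative by (P1) and (P2); note that $2\le i\le N$ in the first sum.

For $j<i<k$, the state $y^{-k}$ is obtained from $y^{-j}$, up to a permutation, by replacing $y_k$ with $y_j\ge y_k$. Hence $D_{ik}\ge D_{ij}$ by (H2).

For $j\notin\{r,r+1\}$, (H3) gives $D_{rj}\ge D_{r+1,j}$. Also, (H2) gives $D_{r,r+1}\ge D_{r+1,r}$. Adding these inequalities yields $D_r\ge D_{r+1}$. ∎

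*Proof of Theorem 5.* Define $U_{N+1}$ with the same constant $\Lambda$. It is a Markov kernel plus a fixed function, so it preserves inequalities.

By Lemma 3, $U_{N+1}\Pi h\le\Pi U_Nh$ for every $h\in\mathcal H_N$. By (7) and induction,
$$U_{N+1}^n\Pi h\le\Pi U_N^nh\qquad(n\ge0).$$
Here $U_N^nh(x)$ is the expected value of $h$ after $n$ steps of the uniformized chain started at $x$, plus the expected loss penalty over those steps. The same interpretation holds for $N+1$.

Average over $n\sim\mathrm{Poisson}(\Lambda t)$ and over $Q^{N+1}(0)$. All terms are at least $h(0)$, so these averages are well defined. Since $Q^{N+1}(t)$ is exchangeable, the result is the stated inequality. ∎

### 6.3 Stein's Equation

From now on take $\kappa=1$, and let $\chi=\mathbf 1\{b=\infty\}$.

**Lemma 4 (Solution of Stein's Equation).** *There is $g\in\mathcal H_N$ such that*
$$\hat G_Ng(x)+\chi|x|=Nc_N\qquad(x\in\mathcal X_N).\tag{9}$$
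*If $b=\infty$, then $|g(x)|\le C_z\sum_iz^{x_i}$ for every $z\in(1,\bar\mu/\lambda)$. In both cases,*
$$N(c_N-c_{N+1})=\mathbb E\,\Gamma g(Q^{N+1}).\tag{10}$$

*Proof.* We use the following form of [12, Theorem 15.0.1]. Let $P$ be an irreducible aperiodic kernel on a countable set. Suppose that $Z\ge1$, that $PZ$ is finite, and that $PZ\le(1-\eta)Z$ outside a finite set, for some $\eta>0$. Then $P$ has a stationary law $\pi$ with $\pi Z<\infty$. Moreover, there are $C<\infty$ and $a<1$ such that $|P^nu-\pi u|\le Ca^nZ$ whenever $|u|\le Z$.

Take $P=I+G_N/\Lambda$. If $b<\infty$, the hypothesis holds with $Z=1$. If $b=\infty$, let $Z(x)=\sum_iz^{x_i}$ with $1<z<\bar\mu/\lambda$. By (P1) and Chebyshev's sum inequality,
$$G_NZ(x)\le(z-1)\sum_iz^{x_i}\Big(\lambda-\frac{\mu(x_i)}z\Big)\le-\eta'Z(x)+C'$$
for some $\eta'>0$ and $C'<\infty$. The hypothesis holds again, since $Z$ has finite sublevel sets.

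Let $u(x)=|x|$ if $b=\infty$, and $u=\lambda N\beta_N$ otherwise. The series
$$g=\frac1\Lambda\sum_{m\ge0}(P^mu-Nc_N)$$
converges and is $O(Z)$. It satisfies $G_Ng+u=Nc_N$, which is (9).

If $b=\infty$, then $P=U_N$ and $u\in\mathcal H_N$, so every summand lies in the cone $\mathcal H_N$. If $b<\infty$, the sum of the first $n$ terms differs from $U_N^n0$ by a constant. In either case, (7) gives $g\in\mathcal H_N$.

The drift bound for $N+1$ servers shows that $\Pi g(Q^{N+1})$ is integrable. The jump rates are bounded, so $\mathbb E\,G_{N+1}\Pi g(Q^{N+1})=0$. Consequently,
$$\mathbb E\,\hat G_{N+1}\Pi g(Q^{N+1})=(1-\chi)Nc_{N+1}.$$
By (9), $\mathbb E\,\Pi\hat G_Ng(Q^{N+1})=Nc_N-\chi Nc_{N+1}$. Subtracting gives (10). ∎

### 6.4 Proof of Theorem 1

**Step 1: the weak inequalities.** Lemmas 3 and 4 give $c_{N+1}\le c_N$.

For the assertion about $\psi$, let $b=\infty$ and $h(x)=\sum_i\psi(x_i)$, which belongs to $\mathcal H_N$. Apply Theorem 5 with both systems initially empty.

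By (7), the function $x\mapsto\mathbb E_xh(Q^N(t))$ is nondecreasing. Its value at $0$ is therefore at most its stationary mean, which is $\mathbb Eh(Q^N)$. Hence $\mathbb E\psi(Q_1^{N+1}(t))\le\mathbb E\psi(Q_1^N)$ for every $t$. Let $t\to\infty$ and use Fatou's lemma.

**Step 2: strictness.** Suppose that $c_{N+1}=c_N$. The law of $Q^{N+1}$ charges every state. By (10), every term of (8) then vanishes for $h=g$ and every $y$.

For $0\le m\le N$, let $x^m\in\mathcal X_N$ consist of $m$ ones followed by zeros. Put $\theta=\Delta_1g(0)$, and put $\theta_m=\Delta_1g(x^m)$ for $m\ge1$. By (H2), $\theta\le\theta_1\le\dots\le\theta_N$.

We claim that the marginal cost at an empty server is $\theta$ in each state $x^m$ with $m<N$. For $N=1$ there is nothing to prove. For $N\ge2$ and $1\le m<N$, take $y=(x^m,0)$ and $(j,i,k)=(1,N,N+1)$ in (8). Since $p_N>p_{N-1}$, we get $D_{N,N+1}=D_{N,1}$. This says that the marginal cost at an empty server is the same in $x^m$ and $x^{m-1}$, which proves the claim.

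Equation (9) at $x=0$ gives $\lambda\theta=c_N$. At $x=x^m$, it gives
$$\lambda N\big[\theta+F_N(m)(\theta_m-\theta)\big]-m\theta+\chi m=Nc_N.$$
Therefore
$$\lambda N\,\frac{F_N(m)}m\,(\theta_m-\theta)=\theta-\chi,\qquad1\le m\le N.\tag{11}$$
The right side is positive. Indeed, if $b<\infty$, then $\theta=\ell_N>0$. If $b=\infty$, then $\theta=q_N/\lambda>1$, because $\lambda=\mathbb E\mu(Q_1^N)<\mathbb EQ_1^N$.

If $N\ge2$, (P1) gives $F_N(1)<1/N=F_N(N)/N$. Since $0<\theta_1-\theta\le\theta_N-\theta$, the left side of (11) is strictly larger at $m=N$ than at $m=1$. This is a contradiction.

If $N=1$, then (8) at $y=(1,0)$ and the strict inequality in (P2) give $\theta_1=\theta$. This also contradicts (11). ∎

### 6.5 Proof of Theorem 2

In the Po2 model, stationarity gives
$$\lambda\,\mathbb E\big[(S_{k-1}^N)^2-(S_k^N)^2\big]=\mathbb E\big[S_k^N-S_{k+1}^N\big].$$
Summing over the levels above $k$ yields
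$$\mathbb ES_{k+1}^N=\lambda\big(\mathbb E(S_k^N)^2-\ell_N\big),\qquad0\le k\le b,\tag{12}$$
where $\ell_N=0$ if $b=\infty$.

Put $\delta_k=\mathbb ES_k^N-s_k^*$, $m_k=\mathbb E(S_k^N-s_k^*)^2$ and $\varepsilon=\ell_N-\ell^*$. Subtracting (1) from (12) gives
$$\delta_{k+1}=2\lambda s_k^*\delta_k+\lambda(m_k-\varepsilon),\qquad\delta_0=m_0=0.$$
Hence
$$\delta_{j+1}=\lambda\sum_{k=0}^j\rho_{k,j}(m_k-\varepsilon).$$
If $b<\infty$, take $j=b$. Since $\delta_{b+1}=0$, we obtain $\varepsilon=\sum_kw_km_k$.

If $b=\infty$, then $\varepsilon=0$ and all terms are nonnegative. Summing over $j$ gives $q_N-q^*=\lambda\sum_kw_km_k$.

This proves (2). Strict monotonicity follows from Theorem 1. ∎

### 6.6 Proof of Theorem 4

Fix a load $\lambda_0$, and let $g$ be given by Lemma 4 at that load. The function
$$\varphi(x)=Tg(x)-g(x)=\sum_rp_r\Delta_rg(x^\downarrow)$$
is symmetric. It is nondecreasing by (H2), because sorting preserves the coordinatewise order.

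At another load $\lambda$, equations (3) and (9) give
$$\hat G_Ng+\chi|x|=Nc_N(\lambda_0)+N(\lambda-\lambda_0)\varphi.$$
Take the stationary expectation $\mathbb E_\lambda$ at load $\lambda$. If $b=\infty$, integrability follows by choosing $1<z<\bar\mu/\max(\lambda,\lambda_0)$ in Lemma 4. We obtain
$$c_N(\lambda)-c_N(\lambda_0)=(\lambda-\lambda_0)\,\mathbb E_\lambda\varphi.$$

The expectation $\mathbb E_\lambda\varphi$ is nondecreasing in $\lambda$. To see this, run two sorted systems with common arrival and service clocks at each rank, and give extra arrivals to the system with the higher load. The maps $x\mapsto((x+e_r)\wedge b)^\downarrow$ and $x\mapsto(\tau_rx)^\downarrow$ preserve order. Thus two systems that start empty remain ordered, and so do their stationary laws.

It follows that
$$c_N(\lambda)\ge c_N(\lambda_0)+(\lambda-\lambda_0)\,\mathbb E_{\lambda_0}\varphi.$$
So $c_N$ has a supporting line at every point and is convex. Finally, convexity and Theorem 1 give
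$$Nc_N(\lambda)\le\sum_jN_jc_N(\lambda_j)<\sum_jN_jc_{N_j}(\lambda_j).\qquad∎$$

## 7 Conclusion

In the exponential supermarket model at a fixed load per server, each added server strictly improves the loss probability (finite buffers) or the mean response time (infinite buffers, stable load). For the Po2 model, this is the same as strict decrease of a weighted mean-square error. The Euclidean error can increase when buffers are finite.

We have not determined whether the Euclidean error is monotone with infinite buffers. We also leave open whether the increasing convex order in Theorem 1 can be strengthened to the usual stochastic order, and what happens for non-exponential service times.

## Appendix A. Proof of Theorem 3

Write $N=n$, $L=\log_2N$ and $G=G_N$, and drop the superscript on $S^N$. Thus $\lambda=1-N^{-2}$ and $b=\lceil16L\rceil$. All estimates are for large $N$.

In a state $x$, we also write $S_k$ for its tail fractions, and we put $M=|x|/N=\sum_{k\ge1}S_k$. Then
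$$GM=(1-S_1)-\lambda S_b^2-N^{-2}.\tag{13}$$
Our test functions are symmetric, so we may take $x$ sorted. Server $i$ is then offered jobs at rate $\lambda(2i-1)/N$.

Set $K=0.98L$ and $B=b-0.02L$. We will show that $q_N\ge(K+B)/2-o(1)$, whereas $q_1\le b/2$.

**Step 1: the spread of the queues.** Let $v=\frac1N\sum_i(x_i-M)^2$. Adding or removing a job at server $i$ changes $v$ by
$$\pm\frac2N(x_i-M)+\frac1N-\frac1{N^2}.$$
This expression is nonnegative for the suppressed moves, namely arrivals at full servers and departures from empty ones. Including those moves gives
$$Gv\le2-2\lambda\sum_{k\ge1}S_k(1-S_k)=2-\frac{\lambda}{N^2}\sum_{i,j}|x_i-x_j|\le2-\frac vb.$$
The jumps of $v$ have size at most $3b/N$ and total rate at most $2N$. Hence $Ge^v\le e^v(3-v/b)$.

Taking stationary expectations and splitting at $v=4b$ gives $\mathbb Ee^v\le4e^{4b}$. Thus the event $\mathcal B=\{v\le L^{5/4}\}$ fails with probability $O(N^{-a})$ for every fixed $a$.

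On $\mathcal B$, at most a fraction $L^{-1/4}$ of the servers satisfy $|x_i-M|>L^{3/4}$.

**Step 2: the two boundaries.** Fix either $z>1$ or $z=2/3$, and let $\Phi=\frac1N\sum_iz^{x_i-M}$. Then $G\Phi=\frac1N\sum_iz^{x_i-M}\xi_i$, where
$$\xi_i=\lambda\frac{2i-1}N(z-1)\mathbf 1\{x_i<b\}+(z^{-1}-1)\mathbf 1\{x_i>0\}-(\ln z)\,GM+O(1/N).$$
In particular, the $\xi_i$ are uniformly bounded. On $\mathcal B$ we have two estimates.

- Suppose $z>1$ and $x_i>M+L^{3/4}$. Then $i/N=o(1)$, $x_i>0$ and $S_b=o(1)$. By (13), $\xi_i\le z^{-1}-1+o(1)$.
- Suppose $z=2/3$ and $x_i<M-L^{3/4}$. Then $i/N=1-o(1)$, $x_i<b$ and $1-S_1=o(1)$. By (13), $\xi_i\le-\frac23+\frac12+o(1)$.

In either case, all other servers have $z^{x_i-M}\le N^{o(1)}$. Therefore $G\Phi\le-\eta\Phi+N^{o(1)}$ on $\mathcal B$, for some constant $\eta>0$. Off $\mathcal B$, both $\Phi$ and $|G\Phi|$ are at most $N^{O(1)}$. Step 1 now gives $\mathbb E\Phi\le N^{o(1)}$.

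For $z=2^{150}$, we have $\Phi\ge N^3S_b$ on $\{M\le B\}$. For $z=2/3$, we have $\Phi\ge5^L(1-S_1)$ on $\{M\ge4L\}$. Hence
$$\mathbb E[S_b;\,M\le B]\le N^{-2},\qquad\mathbb E[1-S_1;\,M\ge4L]\le N^{-2}.\tag{14}$$

**Step 3: the average queue length is rarely small.** Let $\iota=\mathbb E(1-S_1)$. By (13), $\iota=\lambda\ell_N+N^{-2}$. Since $G(M^2)\le2M\,GM+2/N$, stationarity gives
$$\mathbb E[\lambda MS_b^2]-\mathbb E[M(1-S_1)]\le\frac1N.$$
By (14), the first expectation is at least $B(\iota-2N^{-2})$, and the second is at most $4L\iota+bN^{-2}$. Since $B-4L\to\infty$, it follows that $\iota\le1/N$.

By (12),
$$\mathbb E(1-S_{k+1})=\iota+\lambda\,\mathbb E(1-S_k^2)\le\iota+2\,\mathbb E(1-S_k).$$
Thus $\mathbb E(1-S_k)\le2^k/N$.

Take $k=\lceil K\rceil+2$. Since $M\ge kS_k$, the event $M\le K+1$ implies $1-S_k\ge1/k$. Therefore
$$\mathbb P(M\le K+1)\le\frac{k2^k}N\le N^{-0.02+o(1)}.\tag{15}$$

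**Step 4: a lower bound on $q_N$.** Let $\phi$ have derivative $(m-K)(B-m)$ on $[K,B]$ and derivative zero elsewhere. This derivative is Lipschitz. For almost every $m\ge0$ with $|m-M|\le1/N$,
$$\phi''(m)\ge\Psi:=K+B-2M-\frac2N-2b\,\mathbf 1\{M\le K+1\}.$$
Put $\omega=\frac12\big(\lambda(1-S_b^2)+S_1\big)$. Taylor's formula gives
$$G\phi(M)\ge\phi'(M)\,GM+\frac{\omega\Psi}N.$$
We have $0\le\phi'\le b^2$, and $\phi'$ vanishes above $B$. By (13) and (14), $\mathbb E[\phi'(M)GM]\ge-2b^2N^{-2}$. Hence $\mathbb E[\omega\Psi]\le2b^2/N$.

Also, $\omega\le1$, $\mathbb E(1-\omega)=\iota\le1/N$ and $|\Psi|=O(L)$. So $\mathbb E\Psi\le o(1)$. Together with (15), this gives
$$q_N=\mathbb EM\ge\frac{K+B}2-o(1)=\frac b2+0.48L-o(1).\tag{16}$$

**Step 5: comparison with one server.** For a single server with the same $\lambda$ and $b$, the probability $\mathbb P(Q^1=k)$ is proportional to $\lambda^k$. Hence
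$$\mathbb E\|S^1\|^2=q_1\le\frac b2,\qquad\mathbb E(1-S_k^1)\le\frac{k}{(b+1)\lambda^b}\le\frac kb.$$
For $N$ servers, (12) gives $\mathbb ES_k^2\ge\mathbb ES_{k+1}$, so $\mathbb E\|S^N\|^2\ge q_N-1$.

By (1), $s_k^*\le\lambda^{2^k-1}\le\exp(-(2^k-1)/N^2)$. Therefore $\sum_kks_k^*\le2L^2+O(L)$.

Expanding the squares and using (16), we conclude that
$$\begin{aligned}\mathbb E\|S^N-s^*\|^2-\mathbb E\|S^1-s^*\|^2&\ge q_N-1-\frac b2-2\sum_ks_k^*\,\mathbb E(1-S_k^1)\\&\ge0.48L-\frac{4L^2}b-O(1)\\&\ge0.23L-O(1).\end{aligned}$$
This exceeds $L/5$ for large $N$. ∎
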